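# On the Number of Cardinality Constraints for Explaining Random Forests

Claude

*Autonomous unpublished manuscript*

## Abstract

SAT-based explanation of a random forest (RF) with $K$ classes starts from $K-1$ cardinality constraints, one for each rival of the predicted class. Izza and Marques-Silva lower this number to two by letting the solver guess the rival. This paper asks how many constraints can be saved without guessing, when the trees may be rewritten arbitrarily and the constraints may be combined by any Boolean function. In the worst case, none can be saved at polynomial size.

Fix $1\le r\le K-2$, let $\rho=(K-1-r)/r$, and consider RFs with $N$ leaves and $M$ trees, where $M$ is sufficiently large in terms of $K$. Up to factors polylogarithmic in $K$ in the exponent, size $N^{(\sqrt\rho+\rho)\log M}$ is always sufficient for $r$ constraints, and is sometimes necessary. The lower bound uses a recent preprint on the average sensitivity of polynomial threshold functions.

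## 1 Introduction

Machine learning (ML) models increasingly take decisions that have to be justified, and this has motivated explanations with formal guarantees. A central notion is the abductive explanation (AXp), a minimal set of feature values that forces a prediction [Shih et al., 2018; Ignatiev et al., 2019]. Computing AXps requires a logical description of the region in which a class is predicted.

For RFs, Izza and Marques-Silva [2021] give a propositional description. It first compares the predicted class with each of its $K-1$ rivals. Selector variables, which the solver assigns freely, then reduce the number of cardinality constraints to two. Class formulas without auxiliary variables, such as the circuits of Ji and Darwiche [2026], keep all $K-1$ comparisons. It is natural to ask whether a better choice of trees could make some comparisons unnecessary. For instance, one might explain a class by first converting the RF into one with fewer classes.

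Earlier work covers the reduction to a *single* comparison. An intersection of majorities is the sign of one low-degree polynomial [Beigel et al., 1995]. Lower bounds for such representations go back to Minsky and Papert [1969], and were sharpened by Sherstov [2013; 2014] and Bun et al. [2019]. Their arguments use averaging or linear programming duality, neither of which applies directly to a Boolean combination of several comparisons. Over the reals, a $k$-dimensional polyhedron with a vertex needs $k$ polynomial inequalities [Grötschel and Henk, 2003]. That statement fails on a finite grid of vote counts.

This paper determines the cost of every number $r<K-1$ of constraints, up to a factor $O(\log^{5/2}K)$ in the exponent, for RFs with sufficiently many trees. The new cases are those with $r\ge2$. Ignoring logarithmic factors in $K$, the worst-case sizes without selector variables are as follows.

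| Constraints | Size |
|---|---|
| $K-1$ | $O(KN)$ |
| $K-2$ | $N^{(\log M)/\sqrt K}$ |
| about $K/2$ | $N^{\log M}$ |
| $2$, for $K\ge4$ | $N^{K\log M}$ |

The selector variables therefore cannot be replaced by any polynomial rewriting of the forest, even to save one constraint. It also follows that each additional class makes RFs superpolynomially more succinct at describing a class region. The results do not bound solver running time, or the size of encodings with unrestricted auxiliary variables.

Section 2 gives the definitions. Section 3 proves the lower bound, and Section 4 gives the construction. Section 5 concludes.

## 2 Preliminaries

**Random forests.** A *path* is a conjunction of literals on the features. An RF has $M$ decision trees with $N$ leaves in total. Each tree votes for one of $K$ classes. The class with the most votes is predicted, and ties are broken by a fixed order. We write $\tau_c$ for the indicator function of the region where $c$ is predicted. An AXp of an instance of class $c$ is a minimal subset of its feature values that entails $\tau_c$.

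**Descriptions.** A *cardinality constraint* says that at least $\theta$ members of a list of paths and negated paths hold. Repetitions are allowed. An *$r$-description* of $\tau_c$ expresses it as an arbitrary Boolean function of $r$ such constraints. Its *size* is the total length of the lists. The paths need not occur in the given RF.

Put $k=K-1$. Let $n_c$ and $n_j$ count the votes for $c$ and for its $j$-th rival. The *margins* are $z_j=2(n_c-n_j)\pm1$, with the sign determined by the tie rule. Then $\tau_c=1$ exactly when all margins are positive, which gives a $k$-description of size at most $kN$. Throughout, $1\le r<k$ and $\rho=(k-r)/r$.

**Running example.** Take four classes and seven trees, and let the first class win ties. The votes $(3,2,1,1)$ give $z=(3,5,5)$. Products of margins expand into sums of paths, so we might try the two constraints $z_1z_2>0$ and $z_2z_3>0$. These wrongly accept the votes $(1,2,2,2)$, where $z=(-1,-1,-1)$. Any two monomials miss some change of signs in this way. The lower bound extends this observation to polynomials.

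**Cited results.** The proofs use three tools.

**(F1)** Average a polynomial of degree $D$, in $k$ blocks of bits, over the points with prescribed block sums. The result is a polynomial of degree at most $D$ in those sums [Minsky and Papert, 1969].

**(F2)** A polynomial threshold function of degree at most $d$ on the uniform cube $\{0,1\}^n$ has average sensitivity at most $8d\sqrt n$ [OpenAI, 2026]. This preprint is used only in Lemma 6.

**(F3)** Let $q\ne0$ be a polynomial of degree at most $D$ in two complex variables. Its *amoeba* is the set of $y\in\mathbb R^2$ such that $q$ has a zero on the torus $|z_i|=e^{y_i}$. Its *Ronkin function* $R_q(y)$ is the mean of $\ln|q|$ on that torus. This function is convex, and its subgradients lie in the Newton polygon of $q$. On the torus, each term of $q$ has modulus at most $4^De^{R_q(y)}$ [Mahler, 1962].

For convex $u$, the Monge–Ampère measure $\mathrm{MA}(u)$ assigns to a set the area of its subgradient image. It has density $\det\nabla^2u$ when $u$ is smooth, and is weakly continuous under locally uniform convergence. On the amoeba, $\mathrm{MA}(R_q)$ is at least $\pi^{-2}$ times Lebesgue measure [Passare and Rullgård, 2004].

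## 3 Complexity of Saving Constraints

**Theorem 1.** *There is an absolute constant $\gamma>0$ with the following property. For every $K\ge3$ and every $M\ge M_0(K)$, there is a $K$-class RF on Boolean features, with $M$ trees of depth $O(\log M)$ and $N\le4M^2$ leaves, and a class $c$, such that for $1\le r\le K-2$ every $r$-description of $\tau_c$ has size at least*
$$N^{\gamma(\sqrt\rho+\rho)\log M/\log^{3/2}K}.$$

We first treat polynomials in the margins, with separate arguments for the terms $\rho$ and $\sqrt\rho$. We then reduce arbitrary descriptions to that case.

**Confused points.** For $\sigma\in\{\pm1\}^k$, write $\sigma x$ for the coordinatewise product. Given polynomials $p_1,\dots,p_r$, call $x\in\{1,\dots,n\}^k$ *confused* if some $\sigma\ne\mathbf1$ satisfies $p_a(x)p_a(\sigma x)>0$ for all $a$. No function of the $r$ signs can accept $x$ and reject this $\sigma x$.

**Lemma 1.** *If a real polynomial $q$ has no zero on the torus $|z_i|=x_i>0$, then $\sigma\mapsto\operatorname{sgn}\big(q(x)q(\sigma x)\big)$ is a character of the group of sign vectors.*

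*Proof.* By the argument principle, the number of zeros in the disc $|z_i|<x_i$ stays constant as the other coordinates move on their torus. When those coordinates are real, nonreal zeros come in pairs. Flipping $\sigma_i$ therefore changes the sign exactly when this number is odd. ∎

### The linear term

**Proposition 2.** *Let $d=\lfloor\log n/(10\log4k)\rfloor\ge1$. There is a set of at most $(kd+d+1)^k$ points, depending only on $k$ and $n$, that contains a confused point for any $r$ nonzero polynomials of degree less than $\rho d/10$.*

*Proof.* Put $b=4k$, $t=kd$ and $Y=\{b^{8d}i^2:1\le i\le t\}$. Since $2t\le b^d$, we have $\max Y\le b^{10d}\le n$. The required set is $(Y\cup\{1,b^2,\dots,b^{2d}\})^k$. The product $P=\prod_ap_a$ has degree $E<d(k-r)/10<t$.

On univariate polynomials of degree less than $t$, call the following linear functionals *basic*:
$$q\mapsto b^{j^2}[z^j]q\quad(0\le j\le d),\qquad q\mapsto b^{-2d^2}q(y)\quad(y\in Y).$$
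For $0\le\alpha\le d$ and $j\ge0$, let $\phi_{\alpha,j}=b^{2\alpha j-\alpha^2}[z^j]$. We claim that $\phi_{\alpha,j}$ is a combination of basic functionals with total absolute weight at most $b^{-|j-\alpha|}$.

For $j\le d$, the weight is $b^{-(j-\alpha)^2}$. For $j>d$, interpolate on $Y$. The Lagrange polynomial of the $i$-th node $y$ is $\prod_{y'\ne y}(1-z/y')$, divided by a number of modulus
$$\prod_{l\ne i}\Big|1-\frac{i^2}{l^2}\Big|=\frac{(t-i)!\,(t+i)!}{2\,t!^2}\ge\frac12.$$
Since $\sum1/y'\le2b^{-8d}$, the weight is at most $b^{2dj}\cdot2t(2b^{-8d})^j\cdot b^{2d^2}\le b^{-2dj}$. This proves the claim.

Apply one basic functional to each variable of $P$, chosen to maximize the modulus of the result. Rescale $P$ so that this maximum is 1. Let $T$ be the set of coordinates given an evaluation, at points $x_i\in Y$, and let $P'$ be the resulting restriction of $P$. For $i\notin T$, let $\alpha_i$ be the chosen exponent and put $x_i=b^{2\alpha_i}$.

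Apply the claim to the functionals $\phi_{\alpha_i,\beta_i}$. By maximality, the term of $P'$ with exponent $\beta$ has modulus at $x$ at most $b^{-\|\beta-\alpha\|_1}$ times that of the term with exponent $\alpha$. Since $(1+\frac2{b-1})^k<2$, the latter term exceeds all the others together. Thus $P'$ has no zero on the torus through $x$, and neither does any factor. By Lemma 1, the signs give $r$ characters on the coordinates outside $T$. If $|T|<k-r$, their common kernel is nontrivial, and $x$ is confused.

It remains to bound $|T|$. The claim with $\alpha=0$ shows that the coefficients of $P$ have absolute sum less than 2. Evaluating the maximizing functional term by term gives $1\le2b^{-2d^2|T|}b^{10dE}$. Hence $2d^2|T|<d^2(k-r)+\frac13$, and $|T|<k-r$. ∎

### The square-root term

Fix $k$ and $\delta>0$, and let $n\to\infty$. Put $\ell=\ln n/\ln4k$ and $x_i=e^{\ell s_i}$, where the $s_i$ are independent exponential variables of mean 1. Let $p=\sum p_\alpha z^\alpha\ne0$ have degree $D\le\delta\ell$. All $o(1)$ terms below are uniform in $p$.

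Grouping exponents by parity gives
$$f(\sigma):=p(\sigma x)=\sum_{\chi\in\mathbb F_2^k}c_\chi\sigma^\chi.$$
Almost surely, $f$ has no zero. For nonzero real weights $w_\chi$, let $g(\sigma)=\sum w_\chi c_\chi\sigma^\chi$. The weights may be fixed, or drawn independently of $x$ from a fixed distribution. Write $\sigma^i$ for $\sigma$ with coordinate $i$ flipped.

**Lemma 3.** *There are numbers $\kappa_{ij}\ge0$, independent of $w$, with $\sum_{i\ne j}\kappa_{ij}\le40\delta^2$, such that for every $\sigma$ and $i\ne j$,*
$$\Pr\big[g(\sigma)g(\sigma^i)g(\sigma^j)g(\sigma^{ij})\le0\big]\le\kappa_{ij}+o(1).$$

*Proof.* The function $\Phi(s)=\ell^{-2}\ln\sum|p_\alpha|e^{\ell\langle\alpha,s\rangle}$ is smooth and convex. Its gradient is nonnegative, with coordinate sum at most $\delta$. Define $\kappa_{ij}=\pi^2\,\mathbb E\det\nabla^2_{ij}\Phi$, using the principal $2\times2$ minor of the Hessian.

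For $\theta>0$, the map $s\mapsto s+\theta\nabla\Phi(s)$ sends the positive orthant injectively into itself. Changing variables in the exponential density gives
$$1\ge e^{-\theta\delta}\,\mathbb E\det(I+\theta\nabla^2\Phi)\ge e^{-\theta\delta}\theta^2\sum_{i<j}\mathbb E\det\nabla_{ij}^2\Phi.$$
Taking $\theta=2/\delta$ proves the bound on the sum.

For the probability bound, it suffices to treat weights whose moduli lie in a fixed compact subset of $(0,\infty)$. Absorb $\sigma$ into the weights. Multiply each $p_\alpha$ by $w_{\alpha\bmod2}$, and substitute $x_l$ for every variable with $l\ne i,j$. Call the resulting bivariate polynomial $q$. By Lemma 1, the event in question puts $\ell(s_i,s_j)$ in the amoeba of $q$.

We show that these substitutions cause little cancellation. Let $\eta=\ell^{-k-1}$, and let $h\ne0$ be univariate of degree at most $D$. Except with probability $2\delta\eta$, the number $\ln x_l$ is at distance at least $\eta$ from $\ln|\zeta|$ for every nonzero root $\zeta$ of $h$. Then $|x_l-\zeta|\ge\frac\eta3(x_l+|\zeta|)$, so $|h(x_l)|$ is at least $(\eta/3)^D$ times the modulus of each of its terms. Apply this one variable at a time, for each of the at most $(D+1)^k$ exponents $\alpha$. With probability $1-o(1)$, every coefficient of $q$ has modulus at least $e^{-o(\ell^2)}$ times that of each term contributing to it.

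On this event, Mahler's inequality and the triangle inequality show that $u(s_i,s_j)=\ell^{-2}R_q(\ell s_i,\ell s_j)$ is uniformly within $o(1)$ of $\Phi$ on this coordinate plane. Both functions are convex and $\delta$-Lipschitz.

Take a continuous, compactly supported $\psi\ge0$ lying below the density of $(s_i,s_j)$, with integral at least $1-\varepsilon$. By (F3), the conditional probability of the amoeba is at most
$$\varepsilon+\pi^2\!\int\psi\,d\mathrm{MA}(u)\le\varepsilon+\pi^2\!\int\psi\det\nabla^2_{ij}\Phi+o(1).$$
The error is uniform because the convex $\delta$-Lipschitz functions, modulo constants, form a compact set. Average over the other coordinates and let $\varepsilon\to0$. ∎

Lemma 3 concerns one square of sign vectors at a time. To control all sign vectors together, we use Cauchy weights, as in $\ell_1$ sketching [Indyk, 2006]. If $Z$ and the $Z_\chi$ are independent standard Cauchy variables, then $\sum a_\chi Z_\chi$ is distributed as $\|a\|_1Z$.

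**Lemma 4.** *The set $\{\sigma:f(\sigma)f(\mathbf1)>0\}$ contains a subgroup of index at most $2^{1+X}$, where $X\ge0$ and $\mathbb EX\le C_1\delta^2\log k+o(1)$ for an absolute constant $C_1$.*

*Proof.* The *mass* of a set of indices $\chi$ is the sum of their $|c_\chi|$. Call $f$ *dominated* if one index has more than half of the total mass. Its sign is then a character up to a constant factor, and we put $X=0$.

Otherwise, each coordinate $j$ divides the indices into two *sides*, according to $\chi_j$. Let their masses be $M_j\ge m_j$, and put
$$T=\{j:4km_j>|f(\mathbf1)|\},\qquad X=|T|.$$
The indices lying on the lighter side of some $j\notin T$ have total mass at most $|f(\mathbf1)|/4$. On the subgroup $\sigma_T=\mathbf1$, all remaining terms merge into one character, with coefficient of modulus at least $3|f(\mathbf1)|/4$. This proves the assertion about the index.

Write $\kappa_j=\sum_{i\ne j}\kappa_{ij}$. It remains to prove
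$$\Pr[f\text{ is not dominated and }j\in T]\le O(\log k)\,\kappa_j+o(1).\tag1$$
Let $g_0,g_1$ be the parts of $g$ on the two sides of $j$. Then $g(\sigma)g(\sigma^j)=g_0(\sigma)^2-g_1(\sigma)^2$. By Lemma 3, flipping $i$ changes the outcome of comparing $|g_0|$ with $|g_1|$ with probability at most $\kappa_{ij}+o(1)$.

*A cancellation bound.* Let $F(y)=\Pr[|Z|<y]=\frac2\pi\arctan y$ and $G(y)=\mathbb EF(y|Z|)$. Both are concave and strictly increasing on $[0,\infty)$. Fix a side $S$, signs $\epsilon_\chi$ and $\lambda>0$. Let $u$ be the mass of $S$ and $v$ that of the other side. We claim that
$$\mathbb E\left[G\Big(\frac u{\lambda v}\Big)-G\Big(\frac{|\sum_{\chi\in S}\epsilon_\chi c_\chi|}{\lambda v}\Big)\right]\le\kappa_j+o(1).\tag2$$
The integrand is nonnegative, and is taken to be zero if $v=0$.

Renumber so that $j=k$. Group the numbers $\epsilon_\chi c_\chi$, for $\chi\in S$, by $(\chi_{i+1},\dots,\chi_{k-1})$. Let $u_i$ be the $\ell_1$ norm of the group sums. Thus $u_0=u$ and $u_{k-1}=|\sum_S\epsilon_\chi c_\chi|$.

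For $1\le i<k$, give $\chi\in S$ the weight $\epsilon_\chi$ times a Cauchy variable shared by its group. Give the indices on the other side independent Cauchy weights multiplied by $\lambda$. At $\mathbf1$ and $\mathbf1^i$, the part on $S$ equals $A+B$ and $A-B$, respectively. Here $A$ and $B$ are Cauchy variables whose scales sum to $u_{i-1}$, and $A+B$ has scale $u_i$. At either point, the other part has scale $\lambda v$ and is independent of $(A,B)$.

Given $x,A,B$, the comparison therefore changes with probability at least
$$\left|F\Big(\frac{|A-B|}{\lambda v}\Big)-F\Big(\frac{|A+B|}{\lambda v}\Big)\right|\ge F\Big(\frac{|A|+|B|}{\lambda v}\Big)-F\Big(\frac{|A+B|}{\lambda v}\Big).$$
The sum $|A|+|B|$ is a convex combination of two variables distributed as $u_{i-1}|Z|$. By concavity, the right side has mean at least $G(u_{i-1}/\lambda v)-G(u_i/\lambda v)$. Summing over $i$ proves (2).

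We split the event in (1) into three cases.

*Case 1: $M_j\ge10km_j$.* Since $j\in T$, the sum on the heavier side has modulus at most $5km_j$. Use (2) on that side, with $\lambda=5k$ and all signs positive. The integrand is at least $G(2)-G(1)$. There are two choices of side, so this case has probability $O(\kappa_j)+o(1)$.

*Case 2: $M_j<10km_j$, and on some side no index has more than $9/10$ of that side's mass.* For uniform random signs on that side, the second moment gives $\mathbb E|\sum\epsilon_\chi c_\chi|\le0.95u$. One of $O(\log k)$ fixed powers of two $\lambda$ satisfies $u/\lambda v\in[1,2]$. By concavity, the integrand of (2), averaged over signs, is then at least $\min_{1\le y\le2}(G(y)-G(0.95y))>0$. This case has probability $O(\kappa_j\log k)+o(1)$.

*Case 3: on each side, one index has more than $9/10$ of that side's mass.* Normalize the total mass to 1, and let $\varepsilon<1/10$ be the mass outside these two indices. As $f$ is not dominated, both indices have mass in $[\frac12-\varepsilon,\frac12]$. Also $\varepsilon>0$, since $f$ has no zero.

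Choose a uniform affine function $h(\chi)=\langle a,\chi\rangle+a_0$ over $\mathbb F_2$. Use weight 1 where $h=0$, and independent Cauchy weights where $h=1$. The values of $h$ are three-wise independent. So, with probability at least $\frac14\cdot\frac13$, it vanishes at both large indices and equals 1 on mass at least $\varepsilon/8$ within one side.

Let $A$ and $C$ be the weighted sums over $h=0$ and $h=1$ on that side. Let $B$ and $C'$ be the corresponding sums on the other side. Then $|A|,|B|\ge3\varepsilon$ and $\big||A|-|B|\big|\le2\varepsilon$. With probability bounded below by an absolute constant,
$$C\operatorname{sgn}A\in(2\varepsilon,3\varepsilon),\qquad C'\operatorname{sgn}B\in[-\varepsilon,0].$$
These imply $|A+C|>|B+C'|$ and $|A-C|<|B-C'|$. The comparison thus differs between $\mathbf1$ and $\sigma=((-1)^{a_i})_i$. Walking between these points flips each coordinate at most once, and flipping $j$ has no effect on the comparison. This case therefore has probability $O(\kappa_j)+o(1)$.

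This proves (1). Sum over $j$ and use Lemma 3. ∎

**Proposition 5.** *For $n\ge n_0(k)$, there is a distribution on $\{1,\dots,n\}^k$ under which any $r$ nonzero polynomials of degree at most $\gamma_1\sqrt\rho\,\log n/\log^{3/2}K$ have a confused point with probability at least $1/3$. Here $\gamma_1>0$ is absolute.*

*Proof.* Choose $\delta^2=\rho/(4C_1\log k)$, and apply Lemma 4 to each polynomial. By Markov's inequality, $\sum_aX_a<k-r$ with probability at least $3/4-o(1)$. The intersection of the $r$ subgroups then has index less than $2^k$, so it is nontrivial. Moreover, some $x_i$ exceeds $n$ with probability at most $1/4$.

Round the coordinates up one at a time. For each polynomial and each $\sigma$, a rounding step affects the sign only if $x_i$ lies in one of $D$ unit intervals determined by the other coordinates. The density of $x_i$ is decreasing, so this has probability at most $\Pr[x_i\le D+1]=o(1)$. The distribution of $(\min\{\lceil x_i\rceil,n\})_i$ has the required property. ∎

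### From arbitrary constraints to margins

A description need not treat the trees symmetrically. The next lemma shows that a random restriction makes its signs symmetric on most slices. It is related to the restriction lemma of Kabanets et al. [2017], but gives an exactly constant sign on a prescribed slice.

Take $k$ blocks of $2B$ bits. In each block, leave $2m$ uniformly chosen bits free, and set a uniformly chosen half of the others to 1 and the rest to 0. For $u\in\{-m,\dots,m\}^k$, *slice $u$* consists of the completions with $B+u_j$ ones in block $j$.

**Lemma 6.** *Fix $k$ and let $B\ge m^{14}$. Let $p$ have degree at most $m$, with $1\le|p|\le2^m$ on Boolean points. For each $u$, the sign of $p$ is constant on slice $u$ with probability $1-O_k(1/m)$.*

*Proof.* Draw also a uniform point $Y$ of slice $u$. Unconditionally, $Y$ is uniform among all points with these block sums. A *swap* exchanges a one and a zero of $Y$ in the same block. Call a set of disjoint swaps *bad* if performing them changes the sign of $p$. We must bound the probability that the free bits support a bad set.

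Given $Y$, the free bits of each block are uniform subsets of its ones and of its zeros, each of size at most $2m$. Up to an error $O_k(e^{-\Omega(m)})$, we may enlarge them to a set containing each bit independently with probability $\varepsilon=8m/B$.

We next make the swaps independent, by a coupling in the style of McDiarmid [1980]. For each one-bit in turn, replace its selection coin by independent coins of bias $\varepsilon$, one for each partner. A bad set uses this bit at most once. Hence, given all other coins, either a bad set is already available, or one is available exactly when the coin for some partner in a certain set $J$ succeeds. The replacement cannot lower that probability.

Now, for each zero-bit in turn, make its swaps available independently with probability $\varepsilon^2$. The corresponding conditional probability changes from $\varepsilon(1-(1-\varepsilon)^{|J|})$ to $1-(1-\varepsilon^2)^{|J|}$. By concavity, it does not decrease.

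All swaps are now independent. Except with probability $O_k(m^4/B+e^{-\Omega(m)})$, the available ones are disjoint and number at most $128m^2$ per block. It therefore suffices to treat a uniform matching of $128m^2$ swaps in each block. Generate it by first choosing a uniform matching of $\lfloor B/2\rfloor$ swaps per block, and then sampling from these. Condition on the larger matching, as unordered pairs, and on the bits outside it. The orientations of the pairs are uniform on a cube of dimension at most $kB$. We sample $t=128km^2$ of its directions.

For $\beta\in\{\pm2^e:0\le e\le m\}$, let $V_l(Y)$ be the sum of $(1-p/\beta)^{2t}$ over the subcube through $Y$ spanned by the first $l$ sampled directions. The event $V_l<2^{l-t}$ is a polynomial threshold function of degree at most $2tm$.

If this event holds for $l-1$ and fails for $l$, then the threshold function for $l-1$ is sensitive at $Y$ in the $l$-th direction. That direction is independent of $Y$ and uniform among at least $B/4$ choices. By (F2), the probability of this for some $l$ and $\beta$ is $O_k(t^2m^2/\sqrt B)=O_k(1/m)$.

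Some $\beta$ satisfies $|1-p(Y)/\beta|<1/2$, and so $V_0<2^{-t}$. Outside the exceptional event, $V_t<1$. Then $p$ has the sign of $\beta$ on the whole subcube, so no sampled set is bad. ∎

**Proof of Theorem 1.** Let $B=\lfloor M/(kK)\rfloor$, and take a power of two $H\in[M,2M)$. For each rival $j$, create a block of $2B$ trees. Each tree has its own $\log_2H$ address features and $H$ data features. It votes for $c$ if the addressed data feature is 1, and for $j$ otherwise. Add $(k-1)B$ constant trees for each rival. Complete the RF to $M$ trees with constant votes spread as evenly as possible over the classes.

If block $j$ casts $B+u_j$ votes for $c$, then $n_c-n_j$ is within 1 of $u_j+\sum_iu_i$. For a vector $y$ of nonzero integers, put
$$u_j(y)=Ky_j-\sum_iy_i.$$
Then $n_c-n_j$ is within 1 of $Ky_j$, so $c$ wins exactly when all $y_j>0$.

Set $m=\lfloor B^{1/14}\rfloor$ and $n=\lfloor m/2K\rfloor$. For large $M$, we have $\log n\ge(\log M)/15$. Use Proposition 2 if $\rho>1$, and Proposition 5 otherwise. We obtain a distribution $\nu$ and an integer
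$$D=\Theta\big((\sqrt\rho+\rho)\log M/\log^{3/2}K\big)$$
such that any $r$ nonzero polynomials of degree at most $D$ have a confused point with $\nu$-probability at least $(\log n)^{-O_k(1)}$.

Suppose an $r$-description has size $S\le(M/2)^D$. Following the selector argument of Krause and Pudlák [1997], fix all address features and all unaddressed data features at random. Consider a consistent path with $j$ data literals from one tree. Assign it weight 0 if one of these is falsified. Otherwise assign it weight $H/2$ if one remains free, and weight 1 if none does. The expected weight is $2^{-j}(1-j/H+j)\le1$.

By independence across trees, a path survives with more than $D$ free literals with probability at most $(H/2)^{-D-1}$. Some restriction therefore turns every constraint into a polynomial inequality of degree at most $D$ in the vote bits. Write the $a$-th as $p_a>0$, where $p_a$ is twice the count minus $2\theta-1$. For large $M$, we have $1\le|p_a|\le2S+3\le2^m$.

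Apply the restriction of Lemma 6. By (F1), the average of $p_a$ on slice $u(y)$ is a polynomial $q_a(y)$ of degree at most $D$. By averaging, some restriction has the following property: for all but $O_k(1/m)$ of the $\nu$-mass of points $x$, every $p_a$ has constant sign on each of the $2^k$ slices $u(\sigma x)$.

The $q_a$ are then nonzero, and for large $M$ one of these points $x$ is confused for them. The description gives the same answer on slices $u(x)$ and $u(\sigma x)$ for some $\sigma\ne\mathbf1$. But $c$ wins on the first and loses on the second. Hence $S>(M/2)^D\ge N^{D/3}$. ∎

## 4 Fewer Constraints for Random Forests

The upper bound needs only a conjunction of constraints, and is attained by an ordinary RF.

**Theorem 2.** *Let $1\le r\le K-2$. For every $K$-class RF with $M\ge2^K$ trees and $N$ leaves, and every class $c$, some RF with $r+1$ classes has the same function $\tau_c$ and at most*
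$$N^{O\left((\sqrt\rho+\rho)\log(2+\rho)\log M\right)}$$
*leaves. The implied constant is absolute.*

*Proof.* Let $L=\lceil\log_2(2M+1)\rceil$, so that $1\le|z_j|\le2^L$. We first find $r$ polynomials that are all positive exactly when all margins are positive.

Following Newman [1964], for an integer $h\ge1$ and a nonempty $J\subseteq\{0,\dots,L-1\}$, let
$$Q_J(y)=\prod_{e\in J}(y+2^e)^{2h}.$$
For $y>0$ we have $0\le Q_J(-y)<Q_J(y)$. Say that $J$ *covers* $y$ if $2^e\le y\le2^{e+1}$ for some $e\in J$. In that case, $Q_J(-y)\le9^{-h}Q_J(y)$.

*The case $\rho>1$.* This is the construction of Beigel et al. [1995], applied to groups. Divide the margins into $r$ groups of size at most $t=\lceil k/r\rceil$. Take the least $h$ with $9^h>t$, and put $Q=Q_{\{0,\dots,L-1\}}$. For each group, use
$$\prod_iQ(z_i)-\sum_iQ(-z_i)\prod_{l\ne i}Q(z_l).$$
This is positive if all margins in the group are positive. If some $z_i<0$, its summand cancels at least the first product. The degree is $O(\rho\log(2+\rho)L)$.

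*The case $\rho\le1$.* Keep $r$ margins as *carriers*. Assign $g=\lfloor1/\rho\rfloor$ distinct carriers to each of the other $k-r$ margins, using no carrier twice. Test unused carriers directly. For each non-carrier $y$, divide $\{0,\dots,L-1\}$ evenly among its $g$ carriers.

Put $h=\lceil\sqrt g\rceil$, $b=2^h$ and
$$R(x)=\prod_{i=0}^{\lfloor L/h\rfloor}(x+b^i)^2.$$
For $1\le x\le2^L$, the factor with $b^i\le x<b^{i+1}$ gives $R(-x)\le(1-1/b)R(x)$. A carrier $x$ that is responsible for the set $J$ uses
$$b\big(R(x)-R(-x)\big)Q_J(y)-R(x)Q_J(-y).$$
This is positive if $x,y>0$, and nonpositive if $x<0$. It is also nonpositive if $y<0$ and $J$ covers $-y$, because then $Q_J(-y)\ge bQ_J(y)$. Every negative margin is therefore detected. The degree is $O(L/h+hL/g)=O(\sqrt\rho\,L)$.

*Building the forest.* Let $D$ be the degree bound. Substitute for each margin its expression in path indicators, and expand with repetitions. Each polynomial $p_a$ becomes a sum of $N^{O(D)}$ terms $\pm C$, where $C$ is a conjunction of at most $D$ original paths.

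Use the classes $c,1,\dots,r$. For each term $+C$ of $p_a$, and each class $a'\ne a$, add a tree that votes for $a'$ if $C$ holds and for $a$ otherwise. For a term $-C$, exchange these two votes. Satisfying $C$ changes $n_c-n_a$ by $\pm(r+1)$, and leaves the other differences unchanged.

Add constant trees to make $n_c-n_a=(r+1)p_a-1$ for every $a$. Then $c$ wins exactly when all $p_a>0$. Each tree has at most $DN+1$ leaves, so the total is $N^{O(D)}$. ∎

**Example.** In the running example, $z_1$ and $z_2$ are carriers. The first constraint tests $z_1$ and also detects small negative values of $z_3$. The second tests $z_2$ and also detects large negative values of $z_3$.

## 5 Conclusion

Without selector variables, all $K-1$ cardinality constraints are needed to describe the class regions of RFs in polynomial size. For fixed $K$ and sufficiently many trees, using $r<K-1$ constraints, or $r+1$ classes, has quasi-polynomial worst-case cost. The exponent is $(\sqrt\rho+\rho)\log M$, up to factors polylogarithmic in $K$.

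Two questions remain. One is to close the gap of $O(\log^{5/2}K)$ between the exponents. The other is to determine the cost when the number of classes is comparable to the number of trees, a range that Theorem 1 does not cover.
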